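\documentclass[aps,showkeys]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\smallskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The height of the energy barriers in planted constraint satisfaction problems with growing domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Walk from the planted solution of the RB model to another solution, changing one variable at a time. How many of the $t$ constraints must be violated at the worst moment? We show that below the satisfiability threshold, with high probability, the answer is $(B(0)+o(1))t$ for every solution at linear distance from the planted one. The constant $B(0)$ is explicit: it is the fraction of constraints violated by one pass of the greedy algorithm on the random RB model. When positive, it strictly exceeds the bound obtained by counting configurations at a given distance. More generally, any two configurations of energy at most $\lambda t$ are joined by a path of height at most $(B(\lambda)+o(1))t$, for an explicit function $B$. We prove matching lower bounds for typical configurations in explicit ranges of $\lambda$, in both the planted and the random model. In particular, over constrained planted instances of any fixed density have valleys of depth proportional to $t$ that do not contain the planted solution. The lower bounds hold for paths of any length.
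\end{abstract}
\keywords{constraint satisfaction problem, planted RB model, energy barrier, energy valley, greedy algorithm}
\maketitle

\section{introduction}

A constraint satisfaction problem (CSP) defines an energy landscape, in which the energy of a configuration counts the constraints it violates. Local search moves in this landscape by changing one variable at a time. It therefore matters how far apart the solutions are, and also how high the passes between them are.

The RB model \cite{xuli} is a random CSP with $n$ variables, domains of size $n^\alpha$ and $t=rn\ln n$ constraints of arity $k$. Its planted version is a standard source of hard satisfiable benchmarks \cite{xbhl}. The solutions of the random model form clusters near the satisfiability threshold $r_s$ \cite{xzlg}. Xu and Zhang \cite{xz} studied the planted model. They showed that above a density $r_{id}$ the cluster of the planted solution is far from all other solutions. They also argued that at very large density the landscape has a single valley.

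We ask how deep the valley around the planted solution is. That is, what is the least possible maximum energy of a path from the planted solution to a solution outside its cluster?

Earlier work on random CSPs gives lower bounds of the right order. Achlioptas and Coja-Oghlan \cite{aco} proved that linear barriers separate the clusters of random $k$-SAT and graph coloring. For $k$-SAT with large $k$, Wang, Yin, Yu and Zhang \cite{wyyz} recently extended this to lower densities, and found paths of zero energy between typical solutions up to the reconstruction threshold. For spherical spin glasses, saddles near a minimum \cite{rbc} and the connectivity of level sets \cite{kd} have been studied by methods of physics. We know of no earlier determination of the leading constant of the barrier between clusters of a random CSP. Counting configurations at a given distance does not give this constant, because the lowest configurations at different distances need not fit together into a path.

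In this paper we determine the constant. It is a value of the function $B(\lambda)$ in equation (\ref{eq:B}). The following statements hold with high probability, up to errors $o(t)$.
\begin{enumerate}
\item Any two configurations of energy at most $\lambda t$ are joined at height $B(\lambda)t$ (Theorem 1).
\item For $r<r_s$, the barrier between the planted solution and every solution at linear distance from it equals $B(0)t$ (Theorem 2). This is also the energy reached by the greedy algorithm on the random model.
\item The height $B(\lambda)t$ is necessary for typical configurations of energy $\lambda t$, in the ranges of $\lambda$ given in Theorems 3 and 4. For the planted model the range is nonempty at every fixed $r>r_s/k$, but for $r>r_s$ it may exclude the lowest valleys.
\end{enumerate}

The upper bound reoptimizes blocks of variables in the order of the Tower of Hanoi. The lower bound has to deal with paths that are exponentially long and return to values used before. Accumulating a first moment deficit along a sequence of configurations is an idea from the overlap gap literature \cite{wein}. We record the deficit in a set function like Hrushovski's predimension \cite{hru}. We control returns by adapting the uncrossing argument of Bienstock and Seymour for graph searching \cite{bs}. A related link between geometry and algorithms, through trees of configurations rather than paths, is the branching overlap gap property of Huang and Sellke \cite{hs}. Greedy values of the same kind as $B(0)$ occur in the large submatrix problem \cite{gl}.

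Sec.~\ref{sec:def} contains the definitions. We construct the paths in Sec.~\ref{sec:up} and develop the lower bound in Sec.~\ref{sec:pot}. We apply it to the planted cluster in Sec.~\ref{sec:pl} and to other valleys in Sec.~\ref{sec:val}. Sec.~\ref{sec:dia} describes the resulting picture.

\section{Definitions of the models and of the barrier}\label{sec:def}

Fix $k\ge2$, $\alpha>0$, $r>0$ and $0<p<1$. An instance has $n$ variables with domains of size $d=n^\alpha$, and $t=rn\ln n$ independent constraints. The scope of a constraint is a uniformly random ordered list of $k$ distinct variables.
\begin{enumerate}
\item In the \emph{random model}, each constraint forbids a uniformly random set of $pd^k$ tuples.
\item In the \emph{planted model}, a uniformly random configuration $S$ is drawn first. Each constraint then forbids a uniformly random set of $pd^k$ tuples other than the tuple of $S$.
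\end{enumerate}
We treat $d$, $t$ and $pd^k$ as integers. Put $r_s=-\alpha/\ln(1-p)$ and $r_0=r/r_s$. The usual conditions $p<1-1/k$ and $\alpha>1/k$ are needed only where we say so.

The energy $\En(\sigma)$ is the number of constraints violated by $\sigma$. Two configurations are neighbors if they differ in at most one variable, and a path is a sequence of successive neighbors. The \emph{barrier height} is
$$H(\sigma,\tau)=\min_{\text{paths from $\sigma$ to $\tau$}}\ \max_{\rho\text{ on the path}}\En(\rho).$$

\head{The barrier function.} Let
$$I(\lambda)=\lambda\ln\frac{\lambda}{p}+(1-\lambda)\ln\frac{1-\lambda}{1-p}\quad(0\le\lambda\le p),\qquad I(\lambda)=0\quad(\lambda>p),$$
and put
$$\beta(\lambda)=\frac r\alpha I(\lambda),\qquad \Lambda(z)=\min\{\lambda\ge0:\beta(\lambda)\le z\}.$$
Both functions are continuous, convex and nonincreasing. We have $\beta(0)=r_0$, $\Lambda(0)=p$, and $\Lambda(z)=0$ for $z\ge r_0$. Define
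\begin{equation}\label{eq:B}
\lambda_g(u)=\Lambda\Big(\frac1{ku^{k-1}}\Big),\qquad
B(\lambda)=\int_0^1\max\{\lambda,\lambda_g(u)\}\,ku^{k-1}\,du .
\end{equation}
For $b>0$ we also use the concave function $f_b$, its maximizer on $[0,1]$ and its maximum:
$$f_b(x)=x-bx^k,\qquad \hat x(b)=\min\{1,(kb)^{-1/(k-1)}\},\qquad C(b)=f_b(\hat x(b))>0 .$$

\head{Points and cells.} A \emph{point} is a pair (variable, value). We identify a configuration with its set of $n$ points, and call its subsets partial configurations. In the random model we set $S=\emptyset$. For a set $W$ of points or of variables, write $\|W\|=|W|/n$.

A \emph{cell} is a constraint together with a tuple of values for its scope. It \emph{lies in} $W$ if its $k$ points belong to $W$. Thus $\En(\sigma)$ counts the forbidden cells lying in $\sigma$. A cell is \emph{free} if it does not lie in $S$.

Given $S$ and the scopes, each free cell is forbidden with the same probability $p'$, where $p\le p'=p+o(1)$. The indicators of these events are negatively associated, since they come from independent samples without replacement \cite{jp}. We use the following consequence. For nonnegative functions of disjoint sets of indicators, all nondecreasing or all nonincreasing, the expectation of the product is at most the product of the expectations.

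\head{The scopes.} We write ``w.h.p.'' for ``with probability tending to 1''. Error terms may depend on fixed constants, but they are uniform over all sets, configurations and paths.

For disjoint sets $P,V$ of variables, let $F(P,V)$ be the set of constraints with one variable in $V$ and $k-1$ variables in $P$. Since $t/n\to\infty$, Hoeffding's inequality and a union bound over $3^n$ pairs show that w.h.p., for all $P$ and $V$,
\begin{equation}\label{eq:scope}
\#\{\text{constraints inside }P\}=\|P\|^kt+o(t),\qquad |F(P,V)|=k\|P\|^{k-1}\|V\|t+o(t).
\end{equation}
By Markov's inequality, w.h.p. only $o(t^2)$ pairs of constraints share a variable. We condition on $S$ and on scopes with these two properties.

Fix $m$ and two configurations $\sigma,\tau$. Let $F$ be any of three sets: all constraints, those violated by $\sigma$, or those violated by $\tau$. A partition $V_1,\dots,V_m$ of the variables is \emph{balanced} for $\sigma,\tau$ if $\|V_j\|=1/m+o(1)$ for all $j$, and each product $V_{j_1}\times\dots\times V_{j_k}$ contains the scopes of $|F|/m^k+o(t)$ constraints of each such $F$. Balanced partitions always exist. Indeed, if the variables are placed independently and uniformly, these counts have variance $o(t^2)$, and Chebyshev's inequality applies.

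\section{paths at the barrier height}\label{sec:up}

In this section we prove the upper bound. It holds for all pairs of configurations at once.

\head{Theorem 1.} \textit{Fix $\epsilon>0$. In both models, w.h.p. the following holds for all $\lambda\in[0,1]$. Any two configurations of energy at most $\lambda t$ are joined by a path of length $O_\epsilon(n)$ on which the energy is at most $(B(\lambda)+\epsilon)t$.}

\medskip
We first show that a greedy step succeeds from every partial configuration.

\head{Lemma 1.} \textit{Fix $0<\theta<u\le1$ and $\mu>\lambda_g(u)$. W.h.p., for all disjoint $P,V$ with $\|P\|\le u-\theta$ and every assignment of $P$, some assignment of $V$ violates at most $\mu ku^{k-1}\|V\|t+o(t)$ constraints of $F(P,V)$.}

\pf Let $N=\lfloor ku^{k-1}r\ln n\rfloor$. Call $v\notin P$ heavy if $|F(P,\{v\})|>N$. By (\ref{eq:scope}), the set $V'$ of heavy variables satisfies
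$$ku^{k-1}\|V'\|\le k(u-\theta)^{k-1}\|V'\|+o(1),$$
so $\|V'\|=o(1)$.

Fix $P$, its assignment, and a variable $v\notin P$ that is not heavy. Call a value of $v$ good if it violates at most $\mu N$ constraints of $F(P,\{v\})$. A value other than the planted one is good with probability at least
$$\Pr\big(\mathrm{Bin}(N,p')\le\mu N\big)=d^{-ku^{k-1}\beta(\mu)+o(1)}\ge n^{2a}/d$$
for a constant $0<a<1$, because $ku^{k-1}\beta(\mu)<1$. By negative association, $v$ has no good value with probability at most $\exp(-n^{2a}/2)$.

Different variables $v$ use disjoint sets of constraints. So the probability that at least $n^{1-a}$ of them have no good value is at most $2^n\exp(-n^{1+a}/2)$. This allows a union bound over the $(d+1)^n$ partial configurations. Give a good value to every variable of $V$ that is not heavy and has one. By (\ref{eq:scope}), the remaining $o(n)$ variables account for $o(t)$ constraints. \done

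\noindent\textit{Proof of Theorem 1.} Let $m$ be a large constant. Take a partition $V_1,\dots,V_m$ balanced for the endpoints $\sigma,\tau$, and put
$$F_j=F(V_1\cup\dots\cup V_{j-1},V_j),\qquad e_j=\frac km\Big(\frac jm\Big)^{k-1}\Big(\max\{\lambda,\lambda_g(j/m)\}+\frac1m\Big).$$
Each of $\sigma,\tau$ violates at most $e_jt+o(t)$ constraints of $F_j$.

Start from $\sigma$ and perform stages $s=1,\dots,2^m-1$. If $s$ is an odd multiple of $2^{m-j}$, stage $s$ rewrites the block $V_j$, one variable at a time. The new values are chosen as follows.
\begin{enumerate}
\item At the last rewriting of $V_j$, which is stage $2^m-2^{m-j}$, use the values of $\tau$. The blocks $V_1,\dots,V_{j-1}$ already agree with $\tau$ at that stage.
\item At every other rewriting, apply Lemma 1 to the current values on $V_1\cup\dots\cup V_{j-1}$, with $u=j/m$, $\theta=1/(2m)$ and $\mu=\lambda_g(u)+1/m$.
\end{enumerate}
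The path ends at $\tau$ and has length at most $2^mn$. At the start, and just after each rewriting of $V_j$, at most $e_jt+o(t)$ constraints of $F_j$ are violated.

Blocks with index above $j$ do not affect $F_j$. Blocks with index below $j$ are rewritten only at even multiples of $2^{m-j}$. Hence at most one of them has been rewritten since the latest rewriting of $V_j$, or since the start if there has been none. That block meets at most $k^2t/m^2+o(t)$ constraints of $F_j$.

A constraint in no $F_j$ has two variables in one block, and there are at most $k^2t/m+o(t)$ of these. The block currently being rewritten meets at most $kt/m+o(t)$ constraints. So throughout the path
$$\En/t\le\sum_je_j+\frac{3k^2}m+o(1).$$
The integrand in (\ref{eq:B}) is nondecreasing and at most $k$, so $\sum_je_j\le B(\lambda)+2k/m$. Taking $m$ large proves the theorem. \done

\section{a potential that low paths cannot raise}\label{sec:pot}

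In this section we attach a potential to every set $W$ of points. Informally, $d^{\,n\times\text{potential}}$ is the expected number of sets that look like $W$. When a typical configuration of energy $\lambda t$ is built up point by point, its potential follows $f_{\beta(\lambda)}$ and passes over the peak $C(\beta(\lambda))$. We will show that a path of height below $B(\lambda)t$ never forces us over a new peak this high.

\head{The potential.} The \emph{cost} of a set $Q$ of $N$ cells, of which $v$ are forbidden, is
$$c(Q)=\frac{N\,I(v/N)}{n\ln d}=\frac Nt\,\beta(v/N),\qquad c(\emptyset)=0 .$$
Costs are nonnegative. By convexity, splitting a set of cells cannot decrease the total cost.

A labelling of $W$ with $K$ labels divides the free cells lying in $W$ into at most $K^k$ classes, according to the lists of labels of their points. Let $G_K(W)$ be the largest total cost of the classes, over all such labellings. It is nondecreasing in $K$.

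Let $K_{h+1}=K_h^3$, and let the integers $K_1$ and $J$ tend to infinity so slowly that $K_*:=K_{J+1}\le\ln n$. Define
$$G(W)=\frac1J\sum_{h=1}^JG_{K_h}(W),\qquad \delta_0(W)=\|W\setminus S\|-G(W).$$
For a constant $0<\eta<1/2$, to be chosen below, the potential is
$$\delta(W)=\delta_0(W)+g(\|W\cap S\|)+\eta\|W\|,\qquad g(x)=f_{r_0}\big(\min\{x,\hat x(r_0)\}\big).$$
The function $g$ is concave and nondecreasing, and $g(0)=0$.

\head{Lemma 2.} \textit{Let $\xi=(3+\ln K_*)/\ln d=o(1)$. W.h.p. every set $W$ satisfies
\begin{equation}\label{eq:first}
G(W)\le G_{K_*}(W)\le\|W\setminus S\|+\xi(1+\|W\|).
\end{equation}
Moreover, for all $M$ and $z$, at most $d^{\,n(z+\xi(1+M))}$ sets have $\|W\|\le M$ and $\delta_0(W)\le z$.}

\pf Consider a fixed set of $N$ free cells, and let $Y$ of them be forbidden. The Chernoff bound holds under negative association, so $\Pr(Y\le v)\le e^{-NI(v/N)}$. Hence $\E e^{NI(Y/N)}\le N+1$.

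The quantity $e^{NI(Y/N)}$ is nonincreasing in $Y$, so these bounds multiply over the classes of a labelling. Summing over the labellings of $W$ gives
$$\E\, d^{\,nG_{K_*}(W)}\le K_*^{|W|}(td^k+1)^{K_*^k}=K_*^{|W|}e^{o(n)} .$$
Also $\sum_Wd^{-|W\setminus S|}\le2^n(1+1/d)^{nd}\le(2e)^n$. By Markov's inequality, w.h.p.
$$\sum_WK_*^{-|W|}\,d^{\,nG_{K_*}(W)-|W\setminus S|}\le e^{3n}.$$
Bounding one term gives (\ref{eq:first}). Each set in the second claim contributes at least $K_*^{-Mn}d^{-nz}$ to the sum, which gives that claim. \done

From now on we assume the conclusions of Lemma 2, and that $n$ is large. The rest of this section is deterministic. By (\ref{eq:first}),
\begin{equation}\label{eq:size}
\delta(W)\le2\quad\Longrightarrow\quad\|W\|\le3/\eta .
\end{equation}
When $\|W\|$ is bounded, (\ref{eq:first}) also gives
\begin{equation}\label{eq:shift}
\delta_0(W)\ge-o(1),\qquad \frac1J\sum_{h=1}^JG_{K_{h+1}}(W)\le G(W)+\frac{G_{K_*}(W)}J=G(W)+o(1).
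\end{equation}
The second inequality is the reason for averaging over $h$.

\head{Lemma 3.} \textit{If $\|W\|$ and $\|X\|$ are bounded, then}
$$\delta(W\cap X)+\delta(W\cup X)\le\delta(W)+\delta(X)+o(1).$$

\pf Take optimal labellings of $W$ and of $X$ with $K_h$ labels, and extend both arbitrarily to $W\cup X$. Label each point by its two labels and its memberships in $W$ and $X$. This uses $4K_h^2\le K_{h+1}$ labels and refines both labellings. Whether a cell lies in $W$, and whether it lies in $X$, is now determined by its class. Since costs are nonnegative,
$$G_{K_h}(W)+G_{K_h}(X)\le G_{K_{h+1}}(W\cap X)+G_{K_{h+1}}(W\cup X).$$
Average over $h$ and use (\ref{eq:shift}). The terms $\|W\setminus S\|$ and $\eta\|W\|$ are additive. The term $g(\|W\cap S\|)$ satisfies the required inequality by concavity. \done

Call a partial configuration $U$ \emph{outer} if $\|U\cap S\|\le\hat x(r_0)+1/n$. In the random model this always holds.

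\head{Lemma 4.} \textit{Let $U_0\subseteq\dots\subseteq U_l$ be partial configurations and let $W\cap U_l=U_0$, with $l$ and $\|W\|$ bounded. Let $Q_i$ be the set of cells that lie in $U_i$ but not in $U_{i-1}$, and let $Q_i'$ be the set of free cells in $Q_i$. Then
\begin{equation}\label{eq:ext0}
\delta_0(W\cup U_l)\le\delta_0(W)+\|U_l\setminus(U_0\cup S)\|-\sum_{i=1}^lc(Q_i')+o(1).
\end{equation}
If $U_l$ is outer, then}
\begin{equation}\label{eq:ext}
\delta(W\cup U_l)\le\delta(W)+\|U_l\setminus U_0\|-\sum_{i=1}^lc(Q_i)+\eta+o(1).
\end{equation}

\pf Refine an optimal labelling of $W$ with $K_h$ labels by membership in $U_0$. Give each $U_i\setminus U_{i-1}$ a new label. This uses $2K_h+l\le K_{h+1}$ labels. Each $Q_i'$ is a union of classes, and none of its cells lies in $W$. Hence
$$G_{K_{h+1}}(W\cup U_l)\ge G_{K_h}(W)+\sum_ic(Q_i').$$
Averaging over $h$ gives (\ref{eq:ext0}).

Put $q=\|U_l\cap S\|$ and $q_0=\|U_0\cap S\|$. By (\ref{eq:scope}), the sets $Q_i$ together contain $(q^k-q_0^k)t+o(t)$ cells that are not free. None of these is forbidden, so
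$$\sum_ic(Q_i)\le\sum_ic(Q_i')+r_0(q^k-q_0^k)+o(1).$$
Since $g$ is concave, $\|W\cap S\|\ge q_0$ and $U_l$ is outer,
$$g(\|(W\cup U_l)\cap S\|)-g(\|W\cap S\|)\le g(q)-g(q_0)=q-q_0-r_0(q^k-q_0^k)+o(1).$$
The term $\eta\|W\|$ increases by at most $\eta$. Combining these estimates with (\ref{eq:ext0}) gives (\ref{eq:ext}). \done

\head{Low configurations.} Now fix $\epsilon>0$ and $0\le\lambda<p$ with $b=\beta(\lambda)>1/k$. Write $C=C(b)$ and $\hat x=\hat x(b)<1$. Since $b\le r_0$, we have $C(r_0)\le C<1$. Put $\psi=p-\Lambda$. Choose $\eta$ so small that
\begin{equation}\label{eq:eta}
\psi(8\eta)<\epsilon,\qquad 2\eta<C(r_0),\qquad \hat x+\eta\le1,\qquad f_b>C-\eta/2\ \text{ on }[\hat x,\hat x+\eta].
\end{equation}
This is possible because $\psi(0)=0$ and $f_b'(\hat x)=0$. Call a configuration \emph{low} if its energy is less than $(B(\lambda)-\epsilon)t$.

\head{Lemma 5.} \textit{Let $\sigma$ be low and let $\emptyset=U_0\subseteq\dots\subseteq U_l=\sigma$. Put $x_i=\|U_i\|$, suppose that $x_i-x_{i-1}\le\eta$, and define $Q_i$ as in Lemma 4. Then at least one of the following holds:}
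\begin{align}
\sum_{i>s}c(Q_i)&>1-x_s+6\eta\quad\text{for some }0\le s<l,\label{eq:alt1}\\
\sum_{i\ge1}c(Q_i)&>1-C+6\eta.\label{eq:alt2}
\end{align}

\pf Suppose that both fail. Let $y_i=|Q_i|/t$, let $\lambda_i$ be the forbidden fraction of $Q_i$, and let $b_i=\beta(\lambda_i)$. Empty $Q_i$ are ignored. Then $\sum_iy_i=1$ and $c(Q_i)=y_ib_i$. For $0<z\le r_0$ put
$$\Phi(z)=\sum_iy_i\min\{b_i,z\}.$$
Choose $s$ with $\hat x(z)-\eta\le x_s\le\hat x(z)$. Bound the minimum by $z$ for $i\le s$, and by $b_i$ for $i>s$. By (\ref{eq:scope}) and the failure of (\ref{eq:alt1}),
$$\Phi(z)\le zx_s^k+1-x_s+6\eta+o(1)\le1-C(z)+8\eta .$$
The failure of (\ref{eq:alt2}) gives $\Phi(z)\le1-C(b)+6\eta$. Trivially $\Phi(z)\le z$.

Let $b^*(u)=\min\{b,1/(ku^{k-1})\}$. Since $1-C(z)=\int_0^1\min\{1,zku^{k-1}\}\,du$, the three bounds imply
\begin{equation}\label{eq:major}
\Phi(z)\le\int_0^1\min\{b^*(u),z\}\,ku^{k-1}\,du+\min\{8\eta,z\}.
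\end{equation}
The function $\psi$ is continuous, concave, zero at $0$ and constant on $[r_0,\infty)$. So
$$\psi(y)=\int\min\{y,z\}\,\nu(dz),$$
where $\nu$ is the positive measure on $(0,r_0]$ with $\nu((y,r_0])=\psi'(y+)$. Integrating (\ref{eq:major}) against $\nu$ gives
$$\sum_iy_i\psi(b_i)\le\int_0^1\psi(b^*(u))\,ku^{k-1}\,du+\psi(8\eta)=p-B(\lambda)+\psi(8\eta).$$
Here we used $\Lambda(b^*(u))=\max\{\lambda,\lambda_g(u)\}$. Finally $\lambda_i\ge\Lambda(b_i)=p-\psi(b_i)$. Thus
$$\En(\sigma)/t=\sum_iy_i\lambda_i\ge B(\lambda)-\psi(8\eta),$$
and $\sigma$ is not low. \done

\head{Chains.} A \emph{chain} is a sequence $\emptyset=W_0\subseteq\dots\subseteq W_m$ of sets of points with $\|W_i\setminus W_{i-1}\|\le\eta$. It \emph{covers} $\sigma$ if $\sigma\subseteq W_m$. For a set $R$ of points, the chain is \emph{$R$-admissible} if each member $W$ satisfies
$$\delta(W)\le C-\eta,\qquad\text{or}\qquad W\subseteq R\ \text{ and }\ \delta(W)\le C+2\eta .$$
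So an admissible chain comes near the peak $C$ only inside $R$. Since $\delta(\emptyset)=0$, all members of a $\emptyset$-admissible chain have $\delta\le C-\eta$.

\head{Lemma 6.} \textit{(a) Every outer configuration $\sigma$ with $\En(\sigma)\le\lambda t$ is covered by a $\sigma$-admissible chain.}

\textit{(b) If an $R$-admissible chain covers a neighbor of a low outer configuration $\sigma$, then some $R$-admissible chain covers $\sigma$.}

\pf (a) Take a partition balanced for $\sigma$ into a fixed number $m>1/\eta$ of blocks. Let $W_j$ be the restriction of $\sigma$ to the first $j$ blocks. There are $(j/m)^kt+o(t)$ cells lying in $W_j$, and at most $\lambda(j/m)^kt+o(t)$ of them are forbidden. Inequality (\ref{eq:ext}), with $W=\emptyset$ and $l=1$, gives
$$\delta(W_j)\le f_b(j/m)+\eta+o(1)\le C+2\eta .$$

(b) Delete intermediate members of the given chain for as long as it remains a chain. Then $\|W_{i+2}\setminus W_i\|>\eta$ for all $i$, so (\ref{eq:size}) gives $m\le7/\eta^2$.

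Put $U_i=W_i\cap\sigma$ for $i\le m$, and $U_{m+1}=\sigma$. The last increment has at most one point, so Lemma 5 applies. If (\ref{eq:alt1}) holds for $s$, apply (\ref{eq:ext}) to $W_s$ and $U_s\subseteq\dots\subseteq U_{m+1}$. This gives
$$\delta(W_s\cup\sigma)\le\delta(W_s)-5\eta+o(1).$$
If (\ref{eq:alt2}) holds, the same inequality (\ref{eq:ext}) with $s=0$ gives $\delta(W_0\cup\sigma)\le C-5\eta+o(1)$. In both cases
$$\min_{0\le s\le m}\delta(W_s\cup\sigma)\le C-2\eta .$$

Let $\kappa=\eta^3/7$. Choose $j\in\{0,\dots,m\}$ minimizing $\delta(W_j\cup\sigma)-\kappa j$, and put $X=W_j\cup\sigma$. Then $\delta(X)\le C-2\eta+\kappa m\le C-\eta$. The sequence
$$W_0\cap X\subseteq W_1\cap X\subseteq\dots\subseteq W_m\cap X\subseteq X$$
is a chain covering $\sigma$: the old increments can only shrink, and the last has at most one point.

For $i\le j$ we have $W_i\cap X=W_i$. For $i>j$ we have $W_i\cup X=W_i\cup\sigma$, so the choice of $j$ gives $\delta(W_i\cup X)\ge\delta(X)+\kappa$. Lemma 3 then gives
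$$\delta(W_i\cap X)\le\delta(W_i)-\kappa+o(1)\le\delta(W_i).$$
Each old member has been replaced by a subset whose potential is no larger. Hence the new chain is $R$-admissible. \done

The hypothesis and the conclusion of part (b) have the same constants. So part (b) can be repeated any number of times, and no error accumulates along a path.

\section{the barrier around the planted cluster}\label{sec:pl}

In this section we show that, to leading order, the same height separates the planted solution from every solution outside its cluster.

\head{Theorem 2.} \textit{Consider the planted model with $r<r_s$, and fix $\epsilon>0$. W.h.p. every solution $\sigma$ at Hamming distance at least $\epsilon n$ from $S$ satisfies}
$$\left|\frac{H(S,\sigma)}t-B(0)\right|\le\epsilon,\qquad B(0)=\int_0^1\Lambda\Big(\frac1{ku^{k-1}}\Big)\,ku^{k-1}\,du .$$

\pf The upper bound is Theorem 1. If $r_0\le1/k$, then $B(0)=0$ and we are done. Otherwise use Sec.~\ref{sec:pot} with $\lambda=0$, so that $b=r_0$.

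Let $x=\|\sigma\cap S\|\le1-\epsilon$. There are $(1-x^k)t+o(t)$ free cells lying in $\sigma$, and none is forbidden. By (\ref{eq:first}), $b(1-x^k)\le1-x+o(1)$, that is, $f_b(x)\le f_b(1)+o(1)$. Since $f_b$ is strictly decreasing on $[\hat x,1]$, it follows that $x<\hat x$.

Suppose that a path of low configurations leads from $\sigma$ to $S$. Stop it at the first configuration $\sigma'$ with $\|\sigma'\cap S\|\ge\hat x$. All configurations up to and including $\sigma'$ are outer. By Lemma 6, a $\sigma$-admissible chain covers $\sigma'$.

The last member $W$ of this chain has $\|W\cap S\|\ge\hat x$, so $g(\|W\cap S\|)=C$. By (\ref{eq:size}) and (\ref{eq:shift}), $\delta(W)\ge C-o(1)>C-\eta$. Admissibility forces $W\subseteq\sigma$, which contradicts $x<\hat x$. \done

For $\epsilon<1-r_0$, the theorem covers almost all solutions. To see this, let $Z$ be the number of solutions. Its mean in the random model is $d^{(1-r_0)n}$, and the planted instance has density $Z/d^{(1-r_0)n}$ with respect to the random one. So w.h.p. the planted instance has $Z\ge d^{(1-r_0)n}/n$. At most $2^nd^{\epsilon n}$ configurations are within distance $\epsilon n$ of $S$.

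\section{energy valleys away from the planted solution}\label{sec:val}

In this section we treat valleys whose bottoms have positive energy, including those of over constrained instances. Let $\mathcal L$ be the set of configurations that have energy at most $\lambda t$ and share no point with $S$. In the random model the second condition is empty. ``Almost all'' means all but a fraction $o(1)$.

\head{Theorem 3.} \textit{Consider the planted model. Fix $\epsilon>0$ and $0<\lambda<p$ such that $b=\beta(\lambda)$ satisfies $1/k<b<1$ and
\begin{equation}\label{eq:cond}
b+C(b)\le1+C(r_0).
\end{equation}
W.h.p. $\mathcal L$ is nonempty, and almost all $\tau\in\mathcal L$ satisfy $|H(\tau,S)/t-B(\lambda)|\le\epsilon$.}

\medskip
The function $b+C(b)=\max_{0\le x\le1}[x+b(1-x^k)]$ is continuous and nondecreasing, and equals $1$ at $b=1/k$. So (\ref{eq:cond}) is automatic for $r\le r_s$. For every larger $r$, it holds when $b$ is close enough to $1/k$.

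\head{Theorem 4.} \textit{Consider the random model. Fix $\epsilon>0$ and $0\le\lambda<p$ with $1/k<\beta(\lambda)<1$. If $\lambda=0$, assume also $p<1-1/k$ and $\alpha>1/k$. W.h.p. $\mathcal L$ is nonempty, and almost all $\tau\in\mathcal L$ have the following property: every $\sigma\in\mathcal L$ at distance at least $\epsilon n$ from $\tau$ satisfies $|H(\sigma,\tau)/t-B(\lambda)|\le\epsilon$.}

\medskip
The upper bounds are again Theorem 1. For the lower bounds we keep the notation of Sec.~\ref{sec:pot}. Appendix A shows that, under the hypotheses of either theorem, w.h.p.
\begin{equation}\label{eq:count}
|\mathcal L|\ge d^{\,n(1-b-o(1))}.
\end{equation}

\head{Lemma 7.} \textit{Under the hypotheses of either theorem, w.h.p. almost all $\tau\in\mathcal L$ satisfy}
\begin{align}
\delta_0(U)&\le f_b(\|U\|)+o(1)&&\text{for all }U\subseteq\tau,\label{eq:typ1}\\
\delta_0(W)&\ge f_b(\|W\cap\tau\|)-o(1)&&\text{for all $W$ with }\|W\|\le3/\eta.\label{eq:typ2}
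\end{align}

\pf Let $M=3/\eta+1$. Call $\tau\in\mathcal L$ typical if $\delta_0(W)>1-b-\zeta$ for every $W\supseteq\tau$ with $\|W\|\le M$. By Lemma 2, at most $2^{Mn}d^{\,n(1-b-\zeta+\xi(1+M))}$ configurations are not typical. If $\zeta\to0$ slowly enough, this is $o(|\mathcal L|)$ by (\ref{eq:count}).

Let $\tau$ be typical, $U\subseteq\tau$ and $x=\|U\|$. Let $Q_1$ be the set of cells lying in $U$, and $Q_2$ the set of the other cells lying in $\tau$. All these cells are free. Let $y_i=|Q_i|/t$, and let $\lambda_i$ be the forbidden fraction of $Q_i$. We have $y_1\lambda_1+y_2\lambda_2\le\lambda$. Typicality and (\ref{eq:ext0}), with $W=\emptyset$, give
$$y_1\beta(\lambda_1)+y_2\beta(\lambda_2)\le b+o(1).$$

If $\lambda>0$, then $\beta'(\lambda)<0<\beta''(\lambda)$. By convexity there is a constant $a>0$ such that
$$\beta(\mu)\ge b+\beta'(\lambda)(\mu-\lambda)+a(\mu-\lambda)^2\qquad(0\le\mu\le1).$$
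It follows that $\sum_iy_i(\lambda_i-\lambda)^2=o(1)$. If $\lambda=0$, this sum is zero. In both cases, uniform continuity of $\beta$ and (\ref{eq:scope}) give
$$c(Q_1)=bx^k+o(1),\qquad c(Q_2)=b(1-x^k)+o(1).$$
The first equality gives (\ref{eq:typ1}). For (\ref{eq:typ2}) take $U=W\cap\tau$. Typicality and (\ref{eq:ext0}) give
$$1-b-o(1)\le\delta_0(W\cup\tau)\le\delta_0(W)+1-x-b(1-x^k)+o(1),$$
which rearranges to (\ref{eq:typ2}). \done

Fix $\tau$ as in Lemma 7. Any admissible chain covering $\tau$ has a member $W$ with $\|W\cap\tau\|\in[\hat x,\hat x+\eta]$. By (\ref{eq:size}), (\ref{eq:typ2}) and (\ref{eq:eta}), this member satisfies
\begin{equation}\label{eq:peak}
\|W\cap\tau\|\ge\hat x,\qquad\delta(W)>C-\eta .
\end{equation}

\smallskip\noindent\textit{Proof of Theorem 3.} Suppose that a path of low configurations leads from $\tau$ to $S$. Stop it at the first $\sigma'$ with $\|\sigma'\cap S\|\ge\hat x(r_0)$. By Lemma 6, a $\tau$-admissible chain covers $\sigma'$. Its last member $W$ meets $S$, so $W\not\subseteq\tau$. Put $w=\|W\cap\tau\|$. By (\ref{eq:typ2}),
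$$C-\eta\ge\delta(W)\ge f_b(w)+C(r_0)-o(1).$$
Together with (\ref{eq:cond}), this gives $f_b(w)<1-b=f_b(1)$. Hence $w<\hat x$.

A member $U$ of the chain that is contained in $\tau$ has $\|U\|\le w$. Since $f_b$ increases on $[0,\hat x]$, (\ref{eq:typ1}) and (\ref{eq:eta}) give
$$\delta(U)\le f_b(w)+\eta+o(1)\le C-C(r_0)+o(1)\le C-\eta .$$
So the chain is in fact $\emptyset$-admissible. Now follow the path backwards from $\sigma'$ to $\tau$, using Lemma 6(b) with $R=\emptyset$. We obtain a $\emptyset$-admissible chain covering $\tau$. This contradicts (\ref{eq:peak}). \done

\noindent\textit{Proof of Theorem 4.} Let $x=\|\sigma\cap\tau\|\le1-\epsilon$. Since $\En(\sigma)\le\lambda t$, we have $\delta_0(\sigma)\le1-b$. Then (\ref{eq:typ2}) gives $f_b(x)\le f_b(1)+o(1)$, so $x<\hat x$.

If a path of low configurations leads from $\sigma$ to $\tau$, Lemma 6 gives a $\sigma$-admissible chain covering $\tau$. The member in (\ref{eq:peak}) must be contained in $\sigma$. This contradicts $x<\hat x$. \done

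\section{barrier diagram of the RB model}\label{sec:dia}

Put $\lambda_{th}=\Lambda(1/k)$. For $\lambda\ge\lambda_{th}$ we have $B(\lambda)=\lambda$, so by Theorem 1 no valley at such an energy is deeper than $o(t)$. For $\lambda<\lambda_{th}$, integrating (\ref{eq:B}) over the level sets of $\lambda_g$ gives
$$B(\lambda)-\lambda=\int_\lambda^{\lambda_{th}}\Big[1-\big(k\beta(\mu)\big)^{-k/(k-1)}\Big]d\mu>0 .$$
This is the depth, divided by $t$, of the valleys in Theorems 2--4. We note four consequences.

\head{1. The barrier is the greedy energy.} The greedy algorithm assigns the variables in order. It gives each one a value that violates as few as possible of the constraints completed by that variable. Appendix B shows that on the random model it ends at energy $(B(0)+o(1))t$ w.h.p. So the best route from $S$ to a distant solution climbs exactly to the level that a single greedy pass reaches from nothing.

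\head{2. Counting at a fixed distance is not sharp.} By (\ref{eq:first}), a configuration with overlap $x<1$ with $S$ has energy at least $(B_2(x)-o(1))t$, where
$$B_2(x)=(1-x^k)\,\Lambda\Big(\frac{1-x}{1-x^k}\Big).$$
This is the distance--energy count of \cite{xz}, made after conditioning on the scopes. It gives the lower bound $\sup_xB_2(x)$ on the barrier.

The mean of $1/(ku^{k-1})$ over $[x,1]$, with weight $ku^{k-1}$, is $(1-x)/(1-x^k)$. If $r_0>1/k$, then $\Lambda$ is strictly convex near $1/k$. Jensen's inequality therefore gives
$$B_2(x)<\int_x^1\lambda_g(u)\,ku^{k-1}\,du\le B(0).$$
Since $B_2$ is continuous and tends to $0$ as $x\to1$, we get $\sup_xB_2(x)<B(0)$. For $k=2$, $p=0.4$ and $r\to r_s$, the two numbers are approximately $0.0357$ and $0.0374$. Both become positive at $r=r_s/k$, which is below the point $r_{id}=\alpha/(kp)$ of \cite{xz}.

\head{3. Over constrained instances have other valleys.} For every fixed $r>r_s/k$, Theorem 3 gives configurations from which $S$ can be reached only by climbing a positive multiple of $t$. The single valley described in \cite{xz} should thus be read as a statement about the limit $r\to\infty$, with energies measured in units of $t$.

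\head{4. Relaxation at low temperature.} Consider the single-variable Metropolis chain at temperature $T$ on a fixed satisfiable instance, with spectral gap $\gamma_T$. Holley and Stroock \cite{hst} proved that
$$\lim_{T\to0}(-T\ln\gamma_T)=\max_{\sigma,\tau}\,[H(\sigma,\tau)-\En(\sigma)-\En(\tau)].$$
In the planted model with $r<r_s$, this limit is $(B(0)+o(1))t$ w.h.p. The upper bound follows from Theorem 1 and $B(\lambda)\le\lambda+B(0)$. The lower bound follows from Theorem 2.

\section{Conclusion}

Below the satisfiability threshold, the barrier between the planted solution and any solution at linear distance is $B(0)t+o(t)$, the energy of the greedy algorithm. The function $B(\lambda)$ also gives the exact barriers for typical configurations of positive energy, in the ranges of Theorems 3 and 4.

Our errors are $o(t)$, so for $r\le r_s/k$ the results do not decide whether paths of zero energy exist. For $r>r_s$ we do not know the barrier to $S$ when (\ref{eq:cond}) fails, and we do not claim that this condition is necessary. The free energy barrier at a fixed positive temperature also remains to be found.

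\section{appendix A}

We prove (\ref{eq:count}). The case $\lambda=0$ occurs only in Theorem 4. Xu and Li \cite{xuli} proved that, for $r<r_s$, $p<1-1/k$ and $\alpha>1/k$, the number $Z$ of solutions of the random model satisfies $\E Z^2=(1+o(1))(\E Z)^2$. Since $\E Z=d^{\,n(1-r_0)}$, Chebyshev's inequality gives the claim.

For $\lambda>0$ we combine a weak second moment bound with concentration, following Frieze \cite{frieze}. Fix $0<\mu<\lambda$ with $b'=\beta(\mu)<1$. Call a set of $\lfloor\mu t\rfloor$ constraints \emph{even} if, for every set $P$ of variables, the number of its members inside $P$ is within $t/\ln\ln n$ of $\mu$ times the number of all constraints inside $P$. Hoeffding's inequality for sampling without replacement, with a union bound over $P$, shows that almost all such sets are even.

Let $Z$ count the configurations disjoint from $S$ whose set of violated constraints is even. Each configuration disjoint from $S$ violates the constraints independently with probability $p'$. So $\E Z=d^{\,n(1-b'+o(1))}$.

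Take two such configurations that agree exactly on $P$, with $\|P\|=x$. Condition on the violated set of the first. The second violates the constraints not inside $P$ independently, each with probability $p+o(1)$. To be counted, it must violate $\mu(1-x^k)t+o(t)$ of them. By the Chernoff bound this has probability at most $d^{-n(b'(1-x^k)-o(1))}$. Since $x\ge b'x^k$,
$$\E Z^2\le\E Z\cdot2^n\max_{0\le x\le1}d^{\,n(1-x-b'(1-x^k)+o(1))}\le(\E Z)^2e^{o(t)} .$$
The Paley--Zygmund inequality gives $\Pr(Z\ge\E Z/2)\ge e^{-o(t)}$.

List the energies of the configurations disjoint from $S$ in nondecreasing order, and let $Y$ be entry number $\lceil\E Z/2\rceil$. Then $\Pr(Y\le\mu t)\ge e^{-o(t)}$. Changing the forbidden set of one constraint changes $Y$ by at most $1$. So the bounded differences inequality gives
$$\Pr(|Y-\E Y|\ge\theta t)\le2e^{-2\theta^2t}\qquad(\theta>0).$$
Hence $\E Y\le\mu t+o(t)$, and $Y\le\lambda t$ w.h.p. On that event $|\mathcal L|\ge\E Z/2$. Letting $\mu\uparrow\lambda$ proves (\ref{eq:count}).

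\section{appendix B}

We compute the energy of the greedy algorithm on the random model, without conditioning on the scopes. Let $N_i$ be the number of constraints whose variable of largest index is $i$. Let $Y_i$ be the number of these that the algorithm violates.

Fix $0<u<1$ and let $i=\lceil un\rceil$. The binomial variable $N_i$ satisfies $N_i/(r\ln n)\to ku^{k-1}$ in probability. The forbidden sets of these $N_i$ constraints are independent of the earlier choices. So for fixed $\mu\ge0$, a given value violates at most $\mu N_i$ of them with probability $d^{-ku^{k-1}\beta(\mu)+o(1)}$.

If $\mu<\lambda_g(u)$, a union bound shows that w.h.p. no value does so. If $\mu>\lambda_g(u)$, negative association shows that w.h.p. some value does. Therefore
$$\frac{Y_i}{r\ln n}\to ku^{k-1}\lambda_g(u)\quad\text{in probability}.$$
We have $0\le Y_i\le N_i$, and $N_i/\ln n$ is bounded in $L^2$ uniformly in $i$ and $n$. So the convergence holds in $L^1$, with uniformly bounded errors. Integrating over $u$ gives $\sum_iY_i/t\to B(0)$ in $L^1$, and hence in probability.

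\begin{thebibliography}{99}
\bibitem{xuli} Xu K, Li W. Exact phase transitions in random constraint satisfaction problems. Journal of Artificial Intelligence Research, 2000, 12:93--103.
\bibitem{xbhl} Xu K, Boussemart F, Hemery F, Lecoutre C. Random constraint satisfaction: easy generation of hard (satisfiable) instances. Artificial Intelligence, 2007, 171:514--534.
\bibitem{xzlg} Xu W, Zhang P, Liu T, Gong F. Solution space structure of random constraint satisfaction problems with growing domains. Journal of Statistical Mechanics, 2015, P12006.
\bibitem{xz} Xu W, Zhang Z. The solution space structure of planted constraint satisfaction problems with growing domains. arXiv:2108.01761, 2021.
\bibitem{aco} Achlioptas D, Coja-Oghlan A. Algorithmic barriers from phase transitions. FOCS 2008, 793--802.
\bibitem{wyyz} Wang C, Yin Y, Yu Y, Zhang Y. Single-variable connectivity in random $k$-SAT. arXiv:2611.05981, 2026.
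\bibitem{rbc} Ros V, Biroli G, Cammarota C. Complexity of energy barriers in mean-field glassy systems. Europhysics Letters, 2019, 126:20003.
\bibitem{kd} Kent-Dobias J. Very persistent random walkers reveal transitions in landscape topology. arXiv:2505.16653, 2025.
\bibitem{wein} Wein A S. Optimal low-degree hardness of maximum independent set. Mathematical Statistics and Learning, 2022, 4:221--251.
\bibitem{hru} Hrushovski E. A new strongly minimal set. Annals of Pure and Applied Logic, 1993, 62:147--166.
\bibitem{bs} Bienstock D, Seymour P. Monotonicity in graph searching. Journal of Algorithms, 1991, 12:239--245.
\bibitem{hs} Huang B, Sellke M. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.
\bibitem{gl} Gamarnik D, Li Q. Finding a large submatrix of a Gaussian random matrix. Annals of Statistics, 2018, 46:2511--2561.
\bibitem{jp} Joag-Dev K, Proschan F. Negative association of random variables with applications. Annals of Statistics, 1983, 11:286--295.
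\bibitem{hst} Holley R, Stroock D. Simulated annealing via Sobolev inequalities. Communications in Mathematical Physics, 1988, 115:553--569.
\bibitem{frieze} Frieze A M. On the independence number of random graphs. Discrete Mathematics, 1990, 81:171--175.
\end{thebibliography}
\end{document}
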